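\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{An elementary proof of the lower tail theorem\\
  in Wicksell's corpuscle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
K\"otzer and Molchanov determined the domain of attraction for minima
of section radii in Wicksell's problem when the sphere radii belong to
a Weibull or the Gumbel domain of attraction for minima. We give a
short proof of their results by distinguishing whether the reciprocal
radius has finite or infinite mean. Besides the classical criteria for
these domains of attraction, the proof uses only the ratio test and
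basic integration theory.
\end{abstract}

\section{Wicksell's corpuscle problem}
\label{sec:wicksell}

Let a random system of spheres in $\R^n$ be cut by a plane of
dimension $k$, where $1\leq k\leq n-1$, and put $r=n-k$. We write
$\xi>0$ for the radius of a typical sphere, $F$ for its distribution
function and $M_p=\E\xi^p\in(0,\infty]$ for its moment of order
$p\in\R$. In Wicksell's model \cite{wick25} one assumes $M_r<\infty$,
as we do throughout, and the radii seen in the plane have the
distribution function
\begin{displaymath}
  F^{(r)}(t)=1-\frac{r}{M_r}\int_t^\infty
  u(u^2-t^2)^{\frac{r-2}{2}}(1-F(u))\,du\,,\quad t>0\,.
\end{displaymath}
By Fubini's theorem, $r$ times the integral equals
$\E(\xi^2-t^2)_+^{r/2}$, where $y_+=\max(y,0)$. Hence
\begin{equation}
  \label{eq:wicksell}
  M_rF^{(r)}(t)=\E\left[\xi^r-(\xi^2-t^2)_+^{r/2}\right],\quad t>0\,.
\end{equation}
The right-hand side is positive, so the lower endpoint of $F^{(r)}$ is
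always $0$.

The upper tails in this problem were studied by Drees and Reiss
\cite{dreereis92} and the lower tails by K\"otzer and Molchanov
\cite{koetmol06}, to whom Theorems \ref{thm:weibull} and
\ref{thm:gumbel} below are due. Their proof splits $F^{(1)}$ into two
integrals and treats three ranges of the Weibull exponent $\alpha$
separately. It uses Karamata's theorem, the uniform convergence
theorem, an Abelian theorem for slowly varying functions and, for
$\alpha=1$, the theorem of Embrechts and Goldie \cite{embrgold80} on
products of random variables with regularly varying tails. The Gumbel
case takes a further argument. Another route starts from the fact that
a squared section radius is distributed as a squared size-biased
sphere radius times an independent beta variable. Hashorva
\cite[Sec.~4]{hash10} describes the lower tails of beta products, but
this rests on Breiman's lemma \cite{brei65} and again on
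\cite{embrgold80}.

The proof given here needs none of these results. If $M_{-1}<\infty$,
then $F^{(1)}(t)$ is asymptotic to a multiple of $t^2$. If
$M_{-1}=\infty$, then $F^{(1)}(t)/t^2\to\infty$, whereas radii above
any fixed level contribute only $O(t^2)$. These radii can therefore be
neglected, and the scaling property of $F$ at $0$ passes directly to
$F^{(1)}$. The value $\alpha=1$ needs no separate treatment.

The individual steps have precedents. Lemma \ref{lemma:quadratic} is
the dominated convergence argument familiar from Breiman's lemma, and
(\ref{eq:kernel}) combines two integrations by parts made in
\cite{koetmol06}. Comparing a function with its shift or dilation
under the integral sign is a standard device in closure theorems for
convolutions, cf.\ \cite{embrgold80,foskorzac09}. Our contribution is
the observation that the dichotomy for $M_{-1}$ makes these steps
sufficient.

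\section{Extreme value theory and moments}
\label{sec:evt}

We write $F\in\D(H)$ if the minimum of $N$ independent variables with
distribution function $F$ converges in law to $H$, as $N\to\infty$,
after a suitable increasing affine normalization. Since radii are
bounded below, the relevant limits are the Weibull and Gumbel laws
\begin{displaymath}
  H_{2,\alpha}(x)=1-\exp(-x^\alpha)\,,\quad x>0\,,\qquad
  H_3(x)=1-\exp(-e^x)\,,\quad x\in\R\,,
\end{displaymath}
where $\alpha>0$. Put $\eta=\inf\{x:\,F(x)>0\}\geq0$. We use
Gnedenko's criteria, see \cite[Th.~1.6.2]{leadlinroo83} applied to
$-\xi$. They say that $F\in\D(H_{2,\alpha})$ is equivalent to
\begin{equation}
  \label{eq:weibull}
  \lim_{t\downarrow0}\frac{F(\eta+xt)}{F(\eta+t)}=x^\alpha
  \quad\text{for all }x>0\,,
\end{equation}
and that $F\in\D(H_3)$ is equivalent to the existence of a positive
function $a$ with
\begin{equation}
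  \label{eq:gumbel}
  \lim_{t\downarrow\eta}\frac{F(t+xa(t))}{F(t)}=e^x
  \quad\text{for all }x\in\R\,.
\end{equation}
Either condition forces $F(\eta)=0$, since otherwise the ratios would
be bounded by $1/F(\eta)$. Thus the convention $\xi>0$ is no
restriction under these hypotheses.

The first lemma links the lower tail of $F^{(r)}$ to a moment of $F$.

\begin{lemma}
  \label{lemma:quadratic}
  For every $r\geq1$,
  \begin{displaymath}
    \lim_{t\downarrow0}\frac{F^{(r)}(t)}{t^2}
    =\frac{rM_{r-2}}{2M_r}\in(0,\infty]\,.
  \end{displaymath}
  In particular, $M_{r-2}<\infty$ implies $F^{(r)}\in\D(H_{2,2})$.
\end{lemma}

\begin{proof}
  Put $h(y)=\bigl(1-(1-y)_+^{r/2}\bigr)/y$ for $y>0$. Then
  (\ref{eq:wicksell}) reads
  \begin{displaymath}
    M_r\,t^{-2}F^{(r)}(t)=\E\left[\xi^{r-2}\,h(t^2/\xi^2)\right].
  \end{displaymath}
  We have $h(y)\to r/2$ as $y\downarrow0$, and $0\leq h\leq r$ because
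  $(1-y)_+^{r/2}\geq(1-y)_+^r\geq1-ry$. The limit follows by dominated
  convergence if $M_{r-2}<\infty$ and by Fatou's lemma otherwise. In
  the former case $F^{(r)}(xt)/F^{(r)}(t)\to x^2$, which is criterion
  (\ref{eq:weibull}) for $F^{(r)}$.
\end{proof}

For $r=1$ the moment in question is $M_{-1}$, to which the ratio test
applies.

\begin{lemma}
  \label{lemma:moment}
  If $\eta>0$ or $F\in\D(H_3)$, then $M_{-1}$ is finite. If $\eta=0$
  and $F\in\D(H_{2,\alpha})$, then $M_{-1}$ is finite for $\alpha>1$
  and infinite for $\alpha<1$.
\end{lemma}

\begin{proof}
  For $\eta>0$ we have $M_{-1}\leq1/\eta$, so let $\eta=0$. The
  integrand in $M_{-1}=\int_0^\infty F(1/y)\,dy$ is bounded and
  non-increasing. Hence $M_{-1}$ is finite exactly when
  $\sum_{j\geq0}2^jF(2^{-j})$ converges. The ratio of consecutive
  terms of this series is $2F(t/2)/F(t)$ with $t=2^{-j}$. Under
  (\ref{eq:weibull}) it tends to $2^{1-\alpha}$, which settles the
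  Weibull case. Under (\ref{eq:gumbel}), the choice $x=-2$ shows that
  $F(t-2a(t))>0$, and so $a(t)<t/2$, for small $t$. The choice $x=-1$
  then gives
  \begin{displaymath}
    \frac{2F(t/2)}{F(t)}\leq\frac{2F(t-a(t))}{F(t)}
    \longrightarrow\frac{2}{e}<1\quad\text{as }t\downarrow0\,,
  \end{displaymath}
  and the series converges.
\end{proof}

\section{Lower tail behaviour of the section radii}
\label{sec:tail}

We begin with the main theorem of \cite{koetmol06}, which concerns
sections by a hyperplane.

\begin{theorem}
  \label{thm:weibull}
  If $F\in\D(H_{2,\alpha})$, then $F^{(1)}\in\D(H_{2,\beta})$ with
  \begin{displaymath}
    \beta=\begin{cases}
      \min(\alpha+1,2)\,, & \eta=0\,,\\
      2\,, & \eta>0\,.
    \end{cases}
  \end{displaymath}
\end{theorem}

\begin{proof}
  Case I, $M_{-1}<\infty$: By Lemma \ref{lemma:moment}, $\eta>0$ or
  $\alpha\geq1$. Thus $\beta=2$, and Lemma \ref{lemma:quadratic} gives
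  the claim.

  Case II, $M_{-1}=\infty$: By Lemma \ref{lemma:moment}, $\eta=0$ and
  $\alpha\leq1$, so that $\beta=\alpha+1$. Put $G=M_1F^{(1)}$ and fix
  $x>0$. We have to show that $G(xt)/G(t)\to x^{\alpha+1}$ as
  $t\downarrow0$.

  Let $K(v)=-1$ for $0<v\leq1$ and $K(v)=v/\sqrt{v^2-1}-1$ for $v>1$.
  This function is integrable, positive on $(1,\infty)$, and satisfies
  \begin{equation}
    \label{eq:primitive}
    \int_y^\infty K(u/t)\,du=y-\sqrt{(y^2-t^2)_+}\leq\frac{t^2}{y}\,,
    \quad y,t>0\,.
  \end{equation}
  Setting $y=\xi$ and taking expectations, we obtain from
  (\ref{eq:wicksell}) and Fubini's theorem
  \begin{equation}
    \label{eq:kernel}
    G(t)=\int_0^\infty F(u)K(u/t)\,du\,.
  \end{equation}
  To control the negative part of $K$, restrict the expectation in
  (\ref{eq:wicksell}) to $\{t/2<\xi\leq t\}$. This gives
  $G(t)\geq\frac t2(F(t)-F(t/2))$. As $F(t/2)/F(t)\to2^{-\alpha}<1$,
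  it follows that $tF(t)=O(G(t))$. So there is a constant $C$ such
  that, for small $t$,
  \begin{equation}
    \label{eq:absolute}
    \int_0^\infty F(u)\,|K(u/t)|\,du=G(t)+2\int_0^tF(u)\,du
    \leq CG(t)\,.
  \end{equation}

  Given $\varepsilon>0$, use (\ref{eq:weibull}) to choose $\delta>0$
  such that $|F(xu)-x^\alpha F(u)|\leq\varepsilon F(u)$ for
  $0<u\leq\delta$. For $u>\delta$ the left-hand side is at most
  $1+x^\alpha$. A change of variables in (\ref{eq:kernel}), followed
  by (\ref{eq:absolute}) on $(0,\delta]$ and (\ref{eq:primitive}) on
  $(\delta,\infty)$, yields for small $t<\delta$
  \begin{align*}
    \left|\frac{G(xt)}{x}-x^\alpha G(t)\right|
    &=\left|\int_0^\infty\bigl(F(xu)-x^\alpha F(u)\bigr)
      K(u/t)\,du\right|\\
    &\leq\varepsilon CG(t)+(1+x^\alpha)\frac{t^2}{\delta}\,.
  \end{align*}
  Since $M_{-1}=\infty$, Lemma \ref{lemma:quadratic} gives
  $t^2/G(t)\to0$. Dividing by $G(t)$ and letting first $t\downarrow0$
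  and then $\varepsilon\downarrow0$, we get
  $G(xt)/G(t)\to x^{\alpha+1}$.
\end{proof}

The Gumbel case is already contained in the two lemmas.

\begin{theorem}
  \label{thm:gumbel}
  Every $F\in\D(H_3)$ satisfies $F^{(1)}\in\D(H_{2,2})$.
\end{theorem}

\begin{proof}
  Lemma \ref{lemma:moment} gives $M_{-1}<\infty$, so Lemma
  \ref{lemma:quadratic} applies.
\end{proof}

For $r\geq2$, K\"otzer and Molchanov obtain $F^{(r)}\in\D(H_{2,2})$ by
repeated hyperplane sections, assuming that $F$ lies in
$\D(H_{2,\alpha})$ or $\D(H_3)$. In this range
$M_{r-2}\leq1+M_r<\infty$, so Lemma \ref{lemma:quadratic} gives the
conclusion directly and without that assumption.

\begin{corollary}
  \label{cor:general}
  Let $r\geq2$ and let $F$ be any distribution function on
  $(0,\infty)$ with $M_r<\infty$. Then $F^{(r)}\in\D(H_{2,2})$.
\end{corollary}

\end{document}
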